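# Exploration at the Wrong Moment: Exact Regret of UCB, KL-UCB, and Thompson Sampling in Multi-Armed Bandits with Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit with abandonment (MAB-A) of Yang, Liu, and Ying, the cost of a suboptimal recommendation depends on the user's recent rewards. The regret of standard bandit algorithms in this model has only been bracketed between the costs of exploring in the best state and in the worst state. We ask in which states these algorithms actually explore. For Bernoulli bandits with any number of arms, we find the limit law of the rewards that precede a suboptimal pull. Under Thompson sampling they look like ordinary rewards of the best arm. Under UCB and KL-UCB, read backward, they form a random walk run to its minimum, followed by a random walk conditioned to stay positive. This gives the exact $\log K$ regret constant of all three algorithms over $K$ episodes, for a general class of users. If the user leaves after $L$ consecutive dislikes, the constant exceeds the optimal one by a factor $\Theta(L)$ for Thompson sampling and $\Theta(L^2)$ for KL-UCB, although both are asymptotically optimal without abandonment. For UCB the factor is exponential in $L$ exactly when the two largest means sum to more than one.

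## 1 Introduction

A short-video feed or a tutoring app shows one item at a time, and a user who is disappointed several times in a row may close it. Yang, Liu, and Ying [1] model this as a bandit with abandonment, called MAB-A. The best arm is the same in every state, but the loss from pulling another arm depends on the user's recent rewards. Their algorithm KL-ULCB explores in the cheapest state and is asymptotically optimal in their two-state model.

How much do the usual algorithms lose by comparison? For UCB [2] and KL-UCB [3], the analysis in [1] charges every suboptimal pull the cost of the worst state. In the main example there, this places KL-UCB somewhere between 1 and 10 times the optimum.

One might expect an algorithm that never looks at the state to explore in typical states. For index algorithms this is false, because the same rewards drive the indices and the user. The index of the best arm falls after a dislike, so it is overtaken just when the user has had a bad run. For example, suppose the best arm is liked 5% of the time. We show that late bursts of exploration then begin, with probability tending to one, after at least 20 consecutive dislikes.

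We make the following contributions.

- **Limit law:** We identify the law of the past rewards seen from a suboptimal pull of UCB, KL-UCB, and Thompson sampling (TS) (**Theorem 1**). This result concerns the classical Bernoulli bandit.
- **Exact constants:** We obtain the asymptotic regret of the three algorithms for a class of users that includes both models of [1] (**Theorem 2**). KL-UCB loses at most a polylogarithmic factor relative to TS (**Theorem 3**).
- **Separation:** For users with patience $L$, the overheads of KL-ULCB, TS, and KL-UCB are $1$, $\Theta(L)$, and $\Theta(L^2)$. The overhead of UCB changes from quadratic to exponential at $\mu_1+\mu_2=1$ (**Theorem 4**).
- **Technical novelty:** The start of a burst is a first passage of a lattice walk across a curved boundary, with drift of order $1/\log t$. The overshoot matters at this scale. We show that the small drift equidistributes the boundary modulo one, even when $\mu_1$ is rational. We separate the bursts of different arms by counting lattice points near a convex curve.

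### 1.1 Related work

Besides [1], abandonment is studied in [8, 9] under different models. In opportunistic bandits [10], the cost of exploration varies with a load that does not depend on the rewards, so the effect studied here is absent.

The closest work on the local behavior of bandit algorithms is by Boone [6]. For two Bernoulli arms, he shows that index policies explore in bursts, whereas TS makes isolated suboptimal pulls. He bounds the regret following the start of a burst from below by a random-walk hitting time. The walk $\Lambda$ below has the same steps as his, up to scaling. His results look forward from the start of a burst. Regret under abandonment also depends on what comes before it, and this part produces the $L^2$ term.

Fan and Glynn [7] prove laws of large numbers and central limit theorems for Gaussian UCB and TS. They approximate logarithms of pull times by running maxima, and Lemma 2 is a finer statement of that kind. The asymptotics in [7, 11, 12] concern how many pulls are made, and not the rewards that precede them.

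The link between time reversal and walks conditioned to stay positive is classical [13, 14]. We prove the version needed here, with a vanishing drift and a curved boundary. The counting argument in Lemma 3 follows an idea of Jarník [15].

## 2 Model and preliminaries

There are $M\ge2$ arms. The $n$th pull of arm $i$ returns $X_{i,n}\sim\mathrm{Bernoulli}(\mu_i)$, and these variables are independent. We call a reward $1$ a like and a reward $0$ a dislike. Write $\mu=\mu_1$ and $\Delta_i=\mu-\mu_i$.

An episode starts in a state drawn from a law $\rho$. After reward $r$ in state $s$, the user abandons with probability $q(s,r)$ and otherwise moves to a state $F(s,r)$. We concatenate the episodes and write $S_t,A_t,R_t$ for the state, arm, and reward at step $t$. After reward $r$, the state thus moves according to the kernel
$$P_r(s,\cdot)=(1-q(s,r))\,\delta_{F(s,r)}+q(s,r)\,\rho .$$

Let $V(s)$ be the expected remaining reward of an episode in state $s$ when arm 1 is always pulled. The value of a like relative to a dislike is
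$$G(s)=1+(1-q(s,1))V(F(s,1))-(1-q(s,0))V(F(s,0)).$$

**Assumption 1.**

1. $1>\mu_1>\mu_2\ge\dots\ge\mu_M>0$.
2. For some $H$ and $\delta>0$, from every state, $H$ consecutive dislikes end the episode with probability at least $\delta$.
3. $G\ge1$.
4. For some $\kappa\in(0,1)$, the total variation distance between $P_1(s,\cdot)$ and $P_1(s',\cdot)$ is at most $\kappa$ for all $s,s'$.

When part 1 holds, the other parts hold in both models of [1] under the hypotheses of the theorems there. Part 3 is shown in the proofs of Lemmas 1 and 6 of [1]. For part 4, the two-state model has $P_1(s,\{1\})\ge1-q(s,1)>0$, and in the moving-average model every $P_1(s,\cdot)$ dominates a fixed positive multiple of $\rho$.

Let $T_K$ be the total length of $K$ episodes. Under any policy, each block of $H$ steps ends the episode with conditional probability at least $\delta(1-\mu)^H$. Hence $V$ is bounded and $\|G\|:=\sup G$ is finite. Comparison with a sum of geometric variables gives a constant $C_0$ with
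$$T_K\ge K,\qquad \mathbb E(T_K-C_0K)^+=O(1).\tag{1}$$

The regret is $\mathrm{Reg}(K)=K\int V\,d\rho-\mathbb E\sum_{t\le T_K}R_t$. The following lemma is the decomposition of [1] in our notation. It also shows that always pulling arm 1 is optimal.

**Lemma 1.** *Under any policy, $\mathrm{Reg}(K)=\mathbb E\sum_{t\le T_K}\Delta_{A_t}G(S_t)$.*

*Proof.* Pull an arm of mean $y$ in state $s$. The expected reward plus the expected next value of $V$, taken as zero on abandonment, is affine in $y$ with slope $G(s)$. It equals $V(s)$ at $y=\mu$. Sum this identity along each episode. ∎

## 3 Main results and the proof roadmap

### 3.1 Algorithms

Let $N_i(t)$ count the pulls of arm $i$ before step $t$. Let $\tau_{i,n}$ be the time of its $n$th pull, and $\hat\mu_{i,n}$ the mean of its first $n$ rewards.

The two index algorithms pull each arm once and then maximize
$$U_i(t)=\max\{u:\ N_i(t)\,d(\hat\mu_{i,N_i(t)},u)\le f(t)\},\qquad f(t)=\log t+3\log\log t .$$
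Ties are broken by any fixed order. UCB uses $d(y,u)=2(y-u)^2$ with $u\in\mathbb R$. KL-UCB uses the Bernoulli divergence $d=\mathrm{kl}$ with $u\in[0,1]$.

TS starts from independent uniform priors and pulls the arm with the largest posterior sample. For TS we set $d=\mathrm{kl}$. In all three cases, write $d_i=d(\mu_i,\mu)$.

We use two known facts about a suboptimal arm $i$.

- **(F1)** All three algorithms satisfy $\limsup_T\mathbb EN_i(T)/\log T\le1/d_i$. See [3, Theorem 2 and Proposition 4] and [4].
- **(F2)** Suppose a policy makes $o(T^a)$ suboptimal pulls in expectation, for every $a>0$ and every instance with means in $(0,1)$ and a unique best arm. Then $\mathbb P\big(N_i(T)\ge(1-\epsilon)\log T/\mathrm{kl}(\mu_i,\mu)\big)\to1$ for every $\epsilon>0$ [5].

### 3.2 Main results

We list past rewards with the most recent first. The past of the $n$th pull of arm $i$ is
$$\omega^{i,n}=(R_{\tau_{i,n}-1},R_{\tau_{i,n}-2},\dots),$$
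padded with zeros. For a law $\nu$ on $\{0,1\}^{\mathbb N}$ and a finite word $w$, let $\nu(w)$ be the probability that the sequence begins with $w$. Convergence in law means convergence of these probabilities. Let $\beta$ be the i.i.d. $\mathrm{Bernoulli}(\mu)$ law.

**The trigger law.** Put $Z_l(\omega)=\sum_{j\le l}(\mu-\omega_j)$, which is a centered walk under $\beta$. For $x\ge0$, let $\zeta=\min\{l:Z_l<-x\}$ and $h(x)=-\mathbb E_\beta Z_\zeta$. Then $x<h(x)\le x+1-\mu$. For a word $w$ of length $k\ge1$, define
$$\nu_0(w)=\frac{2\beta(w)}{\mu(1-\mu)}\int_0^{(\min_{1\le l\le k}Z_l(w))^+}h(Z_k(w)-u)\,du .\tag{2}$$
Lemma 5 in Appendix B.3 shows that this defines a probability law. It is a mixture over $u$ of walks conditioned to stay above $u$. The bound on $h$ gives
$$\nu_0(w)\le\frac{2k}{1-\mu}\,\beta(w).\tag{3}$$

**The burst walk.** Let $\psi(y)=d(y,\mu)\mathbb 1\{y<\mu\}$. For $i\ge2$, let
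$$Y_i(y)=\psi(\mu_i)+\psi'(\mu_i)(y-\mu_i)$$
be its tangent at $\mu_i$. Explicitly,
$$\text{UCB: }\ Y_i(y)=4\Delta_i\Big(\frac{\mu+\mu_i}2-y\Big),\qquad \text{KL-UCB: }\ Y_i(1)=\log\frac{\mu_i}{\mu},\quad Y_i(0)=\log\frac{1-\mu_i}{1-\mu}.$$

Take i.i.d. $\xi_l\sim\mathrm{Bernoulli}(\mu_i)$ and set $\Lambda_a=\sum_{l\le a}Y_i(\xi_l)$ for $a\ge0$. This walk has drift $d_i>0$. Let $\alpha$ be its first or last global minimizer, as decided by an independent fair coin. Put $p_i=\mathbb P(\alpha=0)>0$. With $\eta\sim\nu_0$ independent of these, let $\nu_i$ be the law of
$$\omega=(\xi_1,\dots,\xi_\alpha,\eta_1,\eta_2,\dots).$$

**Theorem 1 (The past of a suboptimal pull).** *Let part 1 of Assumption 1 hold, and fix $i\ge2$.*

*(a) Under TS, almost surely, the fraction of $\omega^{i,1},\dots,\omega^{i,n}$ that begin with $w$ tends to $\beta(w)$, for every word $w$.*

*(b) Under UCB or KL-UCB, let $\alpha^{i,n}$ be the number of consecutive pulls of arm $i$ immediately before step $\tau_{i,n}$. Then $(\alpha^{i,n},\omega^{i,n})$ converges in law to $(\alpha,\omega)$.*

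By (2), $\nu_0(0^j1)=0$ unless $(j+1)\mu>1$. In the limit, a burst is therefore preceded by at least $\lfloor1/\mu\rfloor$ dislikes. Also, $\alpha=0$ forces $\xi_1=0=\eta_1$, so $\omega_1=\xi_1$ always. Thus a pull of arm $i$ follows a dislike with limiting frequency $1-\mu_i$ under the index algorithms, against $1-\mu$ under TS.

To convert a past into a cost, put $\Gamma_k(\omega)=\rho P_{\omega_k}\cdots P_{\omega_1}G$. Part 4 of Assumption 1 gives, for every law $\rho'$,
$$|\rho'P_{\omega_k}\cdots P_{\omega_1}G-\Gamma_k(\omega)|\le\|G\|\,\kappa^{\omega_1+\dots+\omega_k}.\tag{4}$$
So $\Gamma=\lim_k\Gamma_k$ exists whenever $\omega$ has infinitely many ones, and $|\Gamma-\Gamma_k|$ obeys the same bound. This holds almost surely under $\beta$ and, by (3), under every $\nu_i$.

Let $\mathcal V(y)$ be the expected reward of an episode in which all rewards are $\mathrm{Bernoulli}(y)$.

**Theorem 2 (Exact regret).** *Let Assumption 1 hold. For each of the three algorithms, $\mathrm{Reg}(K)/\log K$ converges. The limits are*
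$$C_{\rm UCB}=\sum_{i\ge2}\frac{1}{2\Delta_i}\int\Gamma\,d\nu_i^{\rm UCB},\qquad C_{\rm KL}=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu)}\int\Gamma\,d\nu_i^{\rm KL},$$
$$C_{\rm TS}=\Big(\int\Gamma\,d\beta\Big)\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu)},\qquad\text{where}\quad\int\Gamma\,d\beta=\frac{\mu\,\mathcal V'(\mu)}{\mathcal V(\mu)}.$$

TS thus pays the Lai–Robbins constant times the elasticity of the episode value with respect to the like rate.

Consider the two-state model of [1] with $q(0,0)<1$ and $G(0)\ne G(1)$. Both values of $\omega_1$ have positive probability, so each integral lies strictly between $G(0)$ and $G(1)$. Hence none of the three algorithms is asymptotically optimal there, and the worst-state bound is never tight.

**Theorem 3 (KL-UCB against TS).** *Let Assumption 1 hold, and let $k=\big\lceil\log(2\|G\|)/(\mu(1-\kappa))\big\rceil$. Then*
$$C_{\rm KL}\le\frac{6k^2}{1-\mu}\,C_{\rm TS}.$$

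The proof is in Appendix B.5. Section 4 shows that $C_{\rm KL}/C_{\rm TS}$ can be of order $\log\|G\|$, whereas $C_{\rm UCB}/C_{\rm TS}$ can be a power of $\|G\|$.

### 3.3 Proof roadmap

Under TS, a few rewards of the best arm barely change the probability of exploring. This gives Theorem 1(a), which is proved in Appendix B.4.

Under an index algorithm, the rewards of the suboptimal arms determine the order of their pulls and the approximate dates. The rewards of arm 1 then select the exact step at which each burst begins. The two sources of randomness are independent, and they produce the two parts of $\nu_i$.

#### 3.3.1 Proof of Theorem 1(b)

We use three lemmas, proved in Appendices B.1–B.3. For $j\ge2$, define
$$\ell_{j,n}=n\psi(\hat\mu_{j,n}),\qquad\bar\ell_{j,n}=\max_{r\le n}\ell_{j,r}.$$
We call $\bar\ell_{j,n}$ the *level* of pull $n+1$ of arm $j$. The first lemma says that a pull occurs when $f(t)$ reaches its level.

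**Lemma 2.** *Under UCB or KL-UCB, almost surely, the following hold for each $j\ge2$.*

*(a) For all large $t$ with $A_t=1$, we have $\ell_{j,N_j(t)}\ge f(t)-t^{-3/8}$.*

*(b) For all large $n$, the time $\tau=\tau_{j,n+1}$ is finite and $|f(\tau)-\bar\ell_{j,n}|\le2\tau^{-3/8}$. In particular, $N_j(t)/\log t\to1/d_j$.*

The second lemma locates the last record of $\ell_{i,\cdot}$ and excludes near-ties.

**Lemma 3.** *Fix $i\ge2$. Let $x_n=\bar\ell_{i,n}$, and let $r_n$ be the first $r$ with $\ell_{i,r}=x_n$.*

*(a) $(n-r_n;X_{i,n},X_{i,n-1},\dots)$ converges in law to $(\alpha;\xi_1,\xi_2,\dots)$.*

*(b) With probability tending to one, $|\ell_{j,r}-x_n|>x_n^{-3}$ for all $j\notin\{1,i\}$ and all $r$, and also for $j=i$ and all $r\le n$ other than $r_n$.*

The third lemma describes the last steps before a first passage.

**Lemma 4.** *Let $X_m$ be i.i.d. $\mathrm{Bernoulli}(\mu)$ with partial sums $\Sigma_m$. Take a sequence of deterministic triples $(t_*,\epsilon,b)$ with $t_*\to\infty$ and $\epsilon\asymp1/\log t_*$, where $b$ is a real function on $I=\{m\in\mathbb Z:|m-t_*|\le t_*^{2/3}\}$. Suppose that*
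$$b(m)-b(m-1)=\mu+(1+o(1))\epsilon\ \text{ uniformly},\qquad\big|b(\lfloor t_*\rfloor)-\mu\lfloor t_*\rfloor\big|\le t_*^{3/5}.\tag{5}$$
*Let $\sigma$ be the first $m\in I$ with $\Sigma_m\le b(m)$. Then $\sigma$ exists with probability tending to one, and $(X_\sigma,X_{\sigma-1},\dots)$ converges in law to $\nu_0$. The same holds with $\Sigma_m<b(m)$.*

We now examine pull $n+1$ of arm $i$. Write $r=r_n$, $x=x_n$, and $t_*=f^{-1}(x)$. For $j\notin\{1,i\}$, let $r^{(j)}=\min\{r':\ell_{j,r'}>x\}$. Put $n_0=r+\sum_jr^{(j)}$.

Let $\mathcal G$ be the $\sigma$-algebra generated by the reward sequences of all suboptimal arms. Let $E_n\in\mathcal G$ be the event that the conclusion of Lemma 3(b) holds and that
$$r\ge n/2,\qquad|\hat\mu_{i,r}-\mu_i|\le n^{-1/4},\qquad n_0\le Cn.$$
For a large constant $C$, Lemma 3 and the law of the iterated logarithm give $\mathbb P(E_n)\to1$. On $E_n$ we have $x\asymp n\asymp\log t_*$.

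*Step 1: the order of the pulls.* Consider the window $|t-t_*|\le2t_*^{2/3}$. Inside it, $|f(t)-x|=O(t_*^{-1/3})=o(x^{-3})$. By Lemma 2(b), the following hold with probability tending to one.

- Pull $r$ of arm $i$ and pull $r^{(j)}$ of each arm $j\notin\{1,i\}$ have levels below $x-x^{-3}$. They precede the window.
- Pull $r^{(j)}+1$ of each such arm $j$ has level above $x+x^{-3}$. It follows the window.
- Pulls $r+1,\dots,n+1$ of arm $i$ have level $x$. They occur at times $t_*+O(t_*^{5/8})$.

The pulls in the last group are consecutive. Indeed, if arm 1 were pulled between two of them, Lemma 2(a) would give $\ell_{i,r'}\ge x-O(t_*^{-1/3})$ for some $r<r'\le n$. This is impossible on $E_n$.

From the start of the window until $\tau_{i,r+1}$, only arm 1 is pulled. During this period, $N_1(t)=m:=t-1-n_0$.

*Step 2: the boundary.* During the same period, the index of arm $i$ is the solution $u(m)>\hat\mu_{i,r}$ of
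$$r\,d(\hat\mu_{i,r},u)=f(m+1+n_0).$$
Use this equation to define $u(m)$ for all real $m$ with $|m-t_*|\le t_*^{2/3}$. It equals $\mu$ at $m=t_*-1-n_0$. Implicit differentiation gives, uniformly on $E_n$,
$$u'(m)=(1+o(1))\frac{\epsilon}{t_*},\qquad u(m)=\mu+O(t_*^{-1/3}),\qquad\epsilon:=\frac1{r\,\partial_ud(\mu_i,\mu)}\asymp\frac1{\log t_*}.$$

Near $(\mu,\mu)$ we can write $d(y,u)=(u-y)^2g(y,u)$ with $g$ smooth and positive. By the implicit function theorem, the equation $(u-y)\sqrt{g(y,u)}=v$ has a smooth solution $y=\Psi(u,v)$ near $(\mu,0)$, with $\Psi(u,0)=u$.

The index of arm 1 is strictly increasing in its number of likes. It equals $u(m)$ when that number is
$$b(m)=m\,\Psi(u(m),v(m)),\qquad v(m)=\sqrt{f(m+1+n_0)/m}.$$
Both $v$ and $mv'$ are $O(\sqrt{\log t_*/t_*})$. Hence
$$b'(m)=\Psi+m\Psi_uu'+m\Psi_vv'=\mu+(1+o(1))\epsilon,$$
and $b(m)-\mu m=O(\sqrt{t_*\log t_*})$ at $m=\lfloor t_*\rfloor$. So (5) holds uniformly on $E_n$.

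*Step 3: conclusion.* Let $\sigma$ be the passage time of Lemma 4 for the rewards of arm 1, weak or strict according to the tie-breaking order. By Steps 1 and 2, with probability tending to one, $N_1(\tau_{i,r+1})=\sigma$ and $\alpha^{i,n+1}=n-r$. On the same event, any fixed number of letters of $\omega^{i,n+1}$ agree with
$$(X_{i,n},\dots,X_{i,r+1},X_{1,\sigma},X_{1,\sigma-1},\dots).$$

The boundary is $\mathcal G$-measurable, and the rewards of arm 1 are independent of $\mathcal G$. Lemma 4 applies along every sequence of outcomes in $E_n$. So the conditional law of $(X_{1,\sigma},X_{1,\sigma-1},\dots)$ given $\mathcal G$ tends to $\nu_0$ uniformly on $E_n$. Lemma 3(a) completes the proof. ∎

#### 3.3.2 Proof of Theorem 2

Let $N=N_i(T_K+1)$. By (1),
$$N_i(K)\le N\le N_i(\lceil C_0K\rceil+1)+(T_K-C_0K)^+.$$
The upper bound and (F1) give $\limsup\mathbb EN/\log K\le1/d_i$. The lower bound, with Lemma 2(b) or (F2), gives $\mathbb E(1/d_i-N/\log K)^+\to0$. Hence $N/\log K\to1/d_i$ in $L^1$. Since $G$ is bounded, Lemma 1 yields
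$$\mathrm{Reg}(K)=\sum_{i\ge2}\Delta_i\sum_{n\le(\log K)/d_i}\mathbb E\,G(S_{\tau_{i,n}})+o(\log K).$$

The algorithms use only past arms and rewards. So the entire sequence of arms and rewards is independent of the randomness used for abandonment and initial states. Given that sequence, $S_t$ has law $\rho P_{R_1}\cdots P_{R_{t-1}}$. By (4), for $n>k$,
$$\big|\mathbb EG(S_{\tau_{i,n}})-\mathbb E\Gamma_k(\omega^{i,n})\big|\le\|G\|\,\mathbb E\,\kappa^{\omega^{i,n}_1+\dots+\omega^{i,n}_k}.$$
Average over $n$, apply Theorem 1, and let $k\to\infty$. This gives the three limits.

For the last identity, the proof of Lemma 1 gives
$$\mathcal V(\mu)-\mathcal V(y)=(\mu-y)\,\mathbb E_y\sum_{t\le T_1}G(S_t).$$
Near $y=\mu$, the expectation is a uniformly convergent series of polynomials in $y$, so it is continuous. Thus $\mathcal V'(\mu)=\mathbb E_\mu\sum_{t\le T_1}G(S_t)$. Wald's identity gives $\mathcal V(\mu)=\mu\,\mathbb E_\mu T_1$.

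By the renewal-reward theorem, the time average of $\mathbb E_\mu G(S_t)$ tends to $\mu\mathcal V'(\mu)/\mathcal V(\mu)$. On the other hand, $\mathbb E_\mu G(S_t)=\int\Gamma_{t-1}\,d\beta\to\int\Gamma\,d\beta$. ∎

## 4 Extension to users with longer patience

### 4.1 Model and the cost of exploration

A user with *patience* $L$ leaves at the $L$th consecutive dislike. The state $j\in\{0,\dots,L-1\}$ is the current number of consecutive dislikes, and every episode starts at $0$. The case $L=2$ is the running example of [1].

With $V(L)=0$, we have
$$V(j)=\mu(1+V(0))+(1-\mu)V(j+1),\qquad G(j)=1+V(0)-V(j+1).$$
These equations give $(1-\mu)G(0)=1$ and $(1-\mu)G(j)=G(j-1)$. Hence $G(j)=(1-\mu)^{-j-1}$. Every like resets the state, so parts 2–4 of Assumption 1 hold. If $J(\omega)$ is the number of leading zeros of $\omega$, then
$$\Gamma(\omega)=(1-\mu)^{-1-(J(\omega)\bmod L)}.$$

By Theorem 2, the regret constant of each algorithm is
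$$\frac1{1-\mu}\sum_{i\ge2}\frac{\Delta_i}{d_i}\,\Omega_i(L),\qquad\Omega_i(L)=\mathbb E\,(1-\mu)^{-(J\bmod L)}.\tag{6}$$
The expectation is under $\beta$ for TS and under $\nu_i$ otherwise. We call $\Omega_i(L)$ the *overhead*. Charging the best or the worst state gives only $1\le\Omega_i(L)\le(1-\mu)^{1-L}$.

### 4.2 Regret analysis

Call a policy *consistent* if its regret is $o(K^a)$ for every $a>0$, on all the instances in (F2). Let $m_i=(\mu+\mu_i)/2$, and define $\tilde\mu_i\in(m_i,1)$ by $\mathrm{kl}(m_i,\tilde\mu_i)=\mathrm{kl}(m_i,\mu_i)$.

**Theorem 4 (Overhead for patience $L$).** *Fix means satisfying part 1 of Assumption 1.*

*(a) For every $L$, every consistent policy satisfies*
$$\liminf_K\frac{\mathrm{Reg}(K)}{\log K}\ge C_*:=\frac1{1-\mu}\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu)}.$$
*KL-ULCB of [1], with the previous reward as its state, attains $C_*$.*

*(b) For TS, $\Omega_i(L)=\mu L/(1-(1-\mu)^L)$.*

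*(c) For KL-UCB, and for UCB when $\mu+\mu_i\le1$, as $L\to\infty$,*
$$\Omega_i(L)=\frac{p_i\,\mu^2}{1-\mu}\,L^2+O(L).$$

*(d) For UCB when $\mu+\mu_i>1$, we have $\tilde\mu_i<\mu$ and*
$$\Omega_i(L)=\Theta\bigg(\Big(\frac{1-\tilde\mu_i}{1-\mu}\Big)^{L}\bigg).$$

The proof is in Appendix B.6. Part (a) follows quickly from [1] and [5] and serves as the baseline.

The other parts have a simple explanation. The $j$th consecutive dislike multiplies the cost by $(1-\mu)^{-1}$ and the typical frequency by $1-\mu$. So all $L$ states contribute equally under TS. The trigger law weights state $j$ by an extra factor of order $j$, which gives $L^2$.

Inside a burst of KL-UCB, a run of $j$ dislikes has probability of order $(1-\mu)^j$, as it does under the best arm. Inside a burst of UCB it has probability of order $(1-\tilde\mu_i)^j$, which can be exponentially larger.

## 5 A numerical example

The first experiment in [1] has $\mu_1=0.9$, $\mu_2=0.8$, and $L=2$. We evaluate the limits for this instance directly. Here $\Omega_2=1+9\,\mathbb P(J\text{ is odd})$.

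The walk $Z$ has steps $0.9$ and $-0.1$, so $h(x)=(\lfloor10x\rfloor+1)/10$. Formula (2) gives $\nu_0(0^j)=(18j-8)10^{-j}$ for $j\ge1$. The alternating sum of these numbers is $\nu_0(J\text{ is odd})=92/121$.

For KL-UCB, let $g_j=\mathbb P(\xi\text{ begins with }0^j,\ \alpha\ge1)$. The process $e^{-\Lambda_a}$ is a martingale, and $\Lambda$ overshoots zero by at most $\log(9/8)$. Optional stopping gives $\frac89\,10^{-j}\le g_j\le10^{-j}$. Since $p_2=0.2-g_1$,
$$\mathbb P(J\text{ is odd})=\tfrac{92}{121}(0.2-g_1)+g_1-g_2+g_3-\dots\in[0.1641,\,0.1681].$$

| Algorithm | Regret constant divided by $C_*$ |
|---|---|
| KL-ULCB | $1$ |
| TS | $20/11\approx1.82$ |
| KL-UCB | between $2.47$ and $2.52$ |
| Upper bound for KL-UCB in [1] | $10$ |

## 6 Conclusion

We found the law of the rewards preceding a suboptimal pull of UCB, KL-UCB, and TS, and from it their exact regret constants under abandonment. KL-UCB and TS explore equally often to first order, yet their regrets can differ by an arbitrarily large factor because of when they explore.

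The results are asymptotic. We let $K\to\infty$ before $L\to\infty$ and give no convergence rate. The exponential term for UCB comes from rare bursts and may need a long horizon to become visible. We also leave open whether $k^2$ in Theorem 3 can be replaced by $k$.

## A Organization of the appendices

Sections B.1–B.3 prove Lemmas 2–4. Section B.4 proves Theorem 1(a). Sections B.5 and B.6 prove Theorems 3 and 4.

## B Missing proofs

### B.1 Proof of Lemma 2: the dates of the pulls

Work on the event that every reward sequence obeys the law of the iterated logarithm. Pinsker's inequality gives
$$0\le U_j(t)-\hat\mu_{j,N_j(t)}\le\sqrt{f(t)/(2N_j(t))}.$$
Consequently, for every arm $j$ and fixed $y>\mu_j$,
$$U_j(t)\ge y\quad\Longrightarrow\quad N_j(t)=O(\log t).\tag{7}$$

Suppose some arm is pulled finitely often. Its index eventually exceeds $(1+\mu)/2$, and so does the index of each arm that is pulled. Then (7) gives $\sum_jN_j(t)=O(\log t)$, which is impossible. Thus all counts diverge and $\liminf U_1(t)\ge\mu$.

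Applying (7) with $y=(\mu+\mu_j)/2$ at the pulls of arm $j\ge2$ gives $N_j(t)=O(\log t)$. Hence $N_1(t)\sim t$, and $|U_1(t)-\mu|\le t^{-2/5}$ for large $t$.

For large $t$, the map $u\mapsto N_j(t)\,d(\hat\mu_{j,N_j(t)},u)$ increases to the right of $\hat\mu_{j,N_j(t)}$. It equals $f(t)$ at $U_j(t)$ and $\ell_{j,N_j(t)}$ at $\mu$. Its derivative near $\mu$ is $O(\log t)$. If $A_t=1$, then $U_j(t)\le\mu+t^{-2/5}$, which proves (a). If $A_t=j$, then $U_j(t)\ge\mu-t^{-2/5}$, and so
$$\ell_{j,N_j(t)}\le f(t)+t^{-3/8}.$$

The right side is eventually increasing and tends to infinity. Applying this at the pulls of arm $j$ up to $\tau=\tau_{j,n+1}$ gives $\bar\ell_{j,n}\le f(\tau)+\tau^{-3/8}$ for large $n$.

For the other direction, the last pull of arm 1 before $\tau$ occurs at time $\tau-O(\log\tau)$. Part (a) at that time gives $\bar\ell_{j,n}\ge f(\tau)-2\tau^{-3/8}$. The last claim follows from $\bar\ell_{j,n}/n\to d_j$. ∎

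### B.2 Proof of Lemma 3: records and near-ties

*Arm $i$.* We drop the subscript $i$ from $\ell$, $X$, $\hat\mu$, and $Y$. Since $\hat\mu_l-\hat\mu_{l-1}=(X_l-\hat\mu_{l-1})/l$, Taylor's formula gives, when $\hat\mu_{l-1}$ is near $\mu_i$,
$$\ell_l-\ell_{l-1}=\psi(\hat\mu_{l-1})+\psi'(\hat\mu_{l-1})(X_l-\hat\mu_{l-1})+O(1/l).\tag{8}$$
Almost surely, this is at least $Y(X_l)-d_i/2$ for all large $l$. Also, $\max_{r\le n/2}\ell_r<\ell_n-1$ for all large $n$. Therefore
$$\limsup_n\mathbb P\big(\ell_r\ge\ell_n-1\text{ for some }r<n-k\big)\le\mathbb P\big(\Lambda_a-ad_i/2\le1\text{ for some }a>k\big).$$
The right side tends to zero as $k\to\infty$. So it suffices to compare $\ell_{n-k},\dots,\ell_n$ for fixed $k$.

Put $\xi_l=X_{n+1-l}$ and $z=\hat\mu_{n-k}-\mu_i$. Expanding (8) around $\mu_i$ gives, for $0\le a<a'\le k$,
$$\ell_{n-a}-\ell_{n-a'}=\Lambda_{a'}-\Lambda_a+\psi''(\mu_i)\,z\sum_{a<l\le a'}(\xi_l-\mu_i)+O_k(z^2+1/n).$$
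The nonzero values of $\Lambda_{a'}-\Lambda_a$ form a finite set. If $\Lambda_{a'}=\Lambda_a$, the sum equals $(a'-a)d_i/|\psi'(\mu_i)|>0$.

The variable $\sqrt n\,z$ is independent of $\xi_1,\dots,\xi_k$ and has a centered, nondegenerate normal limit. Hence, with probability tending to one, all these differences exceed $1/n$ in absolute value. On the same event, the maximizer of $a\mapsto\ell_{n-a}$ on $\{0,\dots,k\}$ is the first minimizer of $\Lambda$ on that set if $z>0$, and the last if $z<0$. The sign of $z$ is asymptotically a fair coin. Letting $k\to\infty$ proves (a) and the case $j=i$ of (b).

*Another arm $j$.* The variable $x_n$ tends to infinity and is independent of the rewards of arm $j$. So it suffices to show, for deterministic $x\to\infty$, that
$$\mathbb P\big(|\ell_{j,r}-x|\le x^{-3}\text{ for some }r\big)\to0.$$
Almost surely $\ell_{j,r}=rd_j+O(r^{0.55})$, so we may restrict to $|r-x/d_j|\le x^{0.6}$.

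On this range, put $\gamma(r)=r\psi^{-1}(x/r)$. The inequality $|\ell_{j,r}-x|\le x^{-3}$ forces the integer $r\hat\mu_{j,r}$ to lie within $Cx^{-3}$ of $\gamma(r)$. Call an integer $r$ in this range *resonant* if $\gamma(r)$ is within $Cx^{-3}$ of an integer. Binomial point probabilities are $O(r^{-1/2})$, so each resonant $r$ contributes $O(x^{-1/2})$ to the probability. The other values of $r$ contribute nothing.

Since $\psi'<0<\psi''$ near $\mu_j$,
$$\gamma''(r)=x^2r^{-3}(\psi^{-1})''(x/r)\asymp1/x.$$
Suppose that $r<r'$, that $1\le v\le x^{0.3}$, and that $r,r+v,r',r'+v$ are all resonant. Then
$$\gamma(r'+v)-\gamma(r')-\gamma(r+v)+\gamma(r)\asymp v(r'-r)/x.$$
This quantity lies between positive constant multiples of $x^{-1}$ and $x^{-0.1}$. It is also within $4Cx^{-3}$ of an integer, which is impossible for large $x$.

Thus each length up to $x^{0.3}$ occurs at most once as a gap between consecutive resonant integers. At most $2x^{0.3}$ gaps are longer. There are therefore $O(x^{0.3})$ resonant integers, and their total contribution is $O(x^{-0.2})$. ∎

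### B.3 Proof of Lemma 4: the first passage

We begin with a straight boundary. For a word $w$ of length $k$, $u\in[0,1]$, and small $\epsilon>0$, define
$$\Phi_\epsilon(w,u)=\beta\big(\omega\text{ begins with }w,\ \ Z_l+\epsilon l>u\text{ for all }l\ge1\big),$$
$$\varphi(w,u)=\frac{2\beta(w)}{\mu(1-\mu)}\,h(Z_k(w)-u)\,\mathbb 1\Big\{u<\min_{1\le l\le k}Z_l(w)\Big\}.$$
Thus $\nu_0(w)=\int_0^1\varphi(w,u)\,du$.

**Lemma 5.** *For fixed $w$, the ratio $\Phi_\epsilon(w,u')/\epsilon$ is uniformly bounded. For every $u\notin\mathbb Z+\mu\mathbb Z$, it tends to $\varphi(w,u)$ as $(\epsilon,u')\to(0,u)$. The same holds with $\ge$ in the definition of $\Phi_\epsilon$. Moreover, (2) defines a probability law.*

*Proof.* Let $\lambda>0$ solve $\mathbb E_\beta e^{-\lambda(\mu+\epsilon-\omega_1)}=1$. A Taylor expansion gives $\lambda\sim2\epsilon/(\mu(1-\mu))$.

For $x\ge0$, let $\zeta_\epsilon$ be the first $l$ with $x+Z_l+\epsilon l\le0$, and let $D\in[0,1]$ be the overshoot. Optional stopping gives $e^{-\lambda x}=\mathbb E[e^{\lambda D};\zeta_\epsilon<\infty]$. Hence
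$$\mathbb P(\zeta_\epsilon=\infty)=1-e^{-\lambda x}+\mathbb E[e^{\lambda D}-1;\zeta_\epsilon<\infty]=O(\lambda(x+1)).$$

Let $\epsilon\to0$ and $x\to x_0\notin\mathbb Z+\mu\mathbb Z$. The walk $Z$ never equals $-x_0$, and it almost surely passes below $-x_0$ at a finite time $\zeta$. So $\zeta_\epsilon=\zeta$ eventually, and $D\to-x_0-Z_\zeta$. By bounded convergence, $\mathbb P(\zeta_\epsilon=\infty)/\lambda\to h(x_0)$.

Apply this after the first $k$ letters, with $x=Z_k(w)+\epsilon k-u'$. This proves the claims about $\Phi_\epsilon$. The argument is unchanged if ruin is defined by a strict inequality.

For the normalization, let $Q=\inf_{l\ge1}(Z_l+\epsilon l)\le1$. It is integrable, since $\mathbb P(Q\le-x)\le e^{-\lambda x}$. We have $Q=\mu+\epsilon-\omega_1+\min(0,Q')$, where $Q'$ has the law of $Q$. Taking expectations gives $\mathbb EQ^+=\epsilon$. So the numbers
$$\epsilon^{-1}\int_0^1\Phi_\epsilon(w,u)\,du=\epsilon^{-1}\mathbb E[Q^+;\ \omega\text{ begins with }w]$$
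are the marginals of a probability law. The same is true of their limits $\nu_0(w)$. ∎

We now prove Lemma 4 for the weak passage time.

*Step 1: localization.* By (5),
$$b(m)-\mu m=(1+o(1))\epsilon(m-t_*)+O(t_*^{3/5}).$$
By Hoeffding's inequality, $|\Sigma_m-\mu m|\le t_*^{3/5}$ on all of $I$ with probability tending to one. Since $\epsilon t_*^{2/3}\gg t_*^{3/5}$, we get $\mathbb P(\sigma\in I')\to1$, where $I'=\{m:|m-t_*|\le t_*^{2/3}/2\}$. Put
$$y_m=\lfloor b(m)\rfloor,\qquad u_m=b(m)-y_m,\qquad c_m=\mathbb P(\Sigma_m=y_m),\qquad\mathcal C=\sum_{m\in I'}c_m.$$

The increments of $b$ are less than one. So for $m\in I'$, we have $\sigma=m$ exactly when $\Sigma_m=y_m$ and
$$b(m)-b(m-l)-(X_m+\dots+X_{m-l+1})>u_m\qquad\text{for }1\le l\le m-\min I.\tag{9}$$
In particular, $\mathcal C\ge1-o(1)$.

*Step 2: removing the condition on $\Sigma_m$.* Write $\omega=(X_m,X_{m-1},\dots)$. By (5), the left side of (9) lies between $Z_l+\epsilon_-l$ and $Z_l+\epsilon_+l$, where $\epsilon_\pm\sim\epsilon$ do not depend on $m$.

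Let $W=\lceil\log^4t_*\rceil$. Hoeffding's inequality gives, for some $c>0$,
$$\beta\big(Z_l+\epsilon_-l\le1\text{ for some }l>W\big)\le\sum_{l>W}e^{-c\epsilon^2l}=O(t_*^{-2}).$$
So the constraints with $l>W$ can be dropped at a cost of $O(t_*^{-2})$. The remaining constraints involve only the last $W$ rewards.

When $m\asymp t_*$ and $|y-\mu m|=O(t_*^{2/3})$, changing $m$ or $y$ by one multiplies $\mathbb P(\Sigma_m=y)$ by $1+O(t_*^{-1/3})$. Hence $\mathbb P(\Sigma_{m-W}=y_m-v)=(1+o(1))c_m$, uniformly in $0\le v\le W$ and $m\in I'$.

Let $\pi_m(w)=\mathbb P(\sigma=m,\ \omega\text{ begins with }w)$. Conditioning on the last $W$ rewards gives
$$(1-o(1))\,c_m\Phi_{\epsilon_-}(w,u_m)-O(t_*^{-2})\le\pi_m(w)\le(1+o(1))\,c_m\Phi_{\epsilon_+}(w,u_m)+O(t_*^{-2}).\tag{10}$$

*Step 3: equidistribution.* We claim that $\mathcal C^{-1}\sum_{m\in I'}c_m\delta_{u_m}$ converges weakly to the uniform law on $[0,1]$. By Weyl's criterion, it suffices to show, for every integer $j\ne0$, that
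$$\hat c_j=\mathcal C^{-1}\sum_{m\in I'}c_me^{2\pi\mathrm ijb(m)}\to0.$$

If $j\mu\notin\mathbb Z$, take $l=1$. Otherwise take $l=\lfloor1/(2|j|\epsilon)\rfloor$. By (5), $e^{2\pi\mathrm ij(b(m+l)-b(m))}$ converges uniformly to a constant $z\ne1$. This constant is $e^{2\pi\mathrm ij\mu}$ in the first case and $-1$ in the second.

Since $l=O(\log t_*)$, the ratio estimate of Step 2 gives $c_{m+l}/c_m\to1$ uniformly. By Hoeffding's inequality, the terms within distance $l$ of the ends of $I'$ have total weight $o(1)$. Shifting the sum by $l$ therefore gives $\hat c_j=z\hat c_j+o(1)$, which proves the claim.

*Step 4: conclusion.* Sum (10) over $I'$. By Lemma 5, the functions $\Phi_{\epsilon_\pm}(w,\cdot)/\epsilon$ are uniformly bounded and converge continuously at almost every point. Step 3 and the extended continuous mapping theorem give
$$\sum_{m\in I'}\pi_m(w)=\epsilon\,\mathcal C\,(\nu_0(w)+o(1))+o(1).$$
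Summing over all words of the same length shows that $\epsilon\,\mathcal C\to1$. This proves the lemma for the weak passage time.

For the strict passage time, take $y_m=\lceil b(m)\rceil-1$ and use $\ge$ in (9) and in $\Phi_\epsilon$. The proof is otherwise the same. ∎

### B.4 Proof of Theorem 1(a): Thompson sampling

Let $\mathcal F_t$ be the history before step $t$. Then $\pi_{j,t}=\mathbb P(A_t=j\mid\mathcal F_t)$ is the posterior probability that arm $j$ is best.

We use Lévy's extension of the Borel–Cantelli lemmas [17, Theorem 12.15]. For an adapted sequence of events, it states that the number that occur is almost surely finite where the sum of their conditional probabilities converges, and asymptotic to that sum where it diverges.

By (F1) and (F2), all counts diverge almost surely. The posteriors therefore concentrate, so $\pi_{1,t}\to1$. Lévy's theorem gives $N_1(t)\sim t$ and $N_i(T)\sim\sum_{t<T}\pi_{i,t}$.

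Fix a word $w$ of length $k$ and a sample path with these properties. Observing arm $j$ multiplies the posterior density at $(y_1,\dots,y_M)$ by $y_j/\bar y_j$ or $(1-y_j)/(1-\bar y_j)$, where $\bar y_j$ is the posterior mean. For large $t$, these factors are bounded along every $k$-step continuation of the history. Along each continuation, we thus have
$$\pi_{j,t+l}\le C\pi_{j,t}\qquad\text{for all $j$ and }0\le l\le k.\tag{11}$$
In particular, the conditional probability that the next $k$ pulls all go to arm 1 tends to one.

If they do, the product of the factors is $1+O(t^{-1/3})$ on the set $\{|y_1-\bar y_1|\le t^{-1/3}\}$. A $\mathrm{Beta}(a,b)$ law is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [16], so the complement has posterior mass $O(t^{-2})$. Along these continuations, $\pi_{i,t+k}=(1+o(1))\pi_{i,t}+O(t^{-2})$.

Let $B_t=\{A_{t+k}=i,\ (R_{t+k-1},\dots,R_t)=w\}$. Using (11) for the other continuations, we obtain
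$$\mathbb P(B_t\mid\mathcal F_t)=(\beta(w)+o(1))\,\pi_{i,t}+O(t^{-2}).$$
Since $B_t\in\mathcal F_{t+k+1}$, Lévy's theorem applies on each residue class of $t$ modulo $k+1$. Adding the classes gives $\sum_{t<T}\mathbb 1_{B_t}=(\beta(w)+o(1))N_i(T)$ almost surely. ∎

### B.5 Proof of Theorem 3

For KL-UCB, $Y_i$ is a log-likelihood ratio. Thus $e^{-\Lambda_a}$ is a martingale, and
$$\mathbb P(\xi_1\cdots\xi_a=w_1\cdots w_a)=\beta(w_1\cdots w_a)\,e^{\Lambda_a(w)}.$$

Let $w$ have length $k$, and split $\nu_i(w)$ according to $\alpha$.

- If $\alpha=a<k$, then $\Lambda_a\le0$. By (3), this case contributes at most $2(k-a)\beta(w)/(1-\mu)$.
- If $\alpha\ge k$, then $\Lambda$ is nonpositive at some time from $k$ on. Given that $\xi$ begins with $w$, the maximal inequality bounds the probability of this by $e^{-\Lambda_k(w)}$. This case contributes at most $\beta(w)$.

Hence $\nu_i(w)\le3k^2\beta(w)/(1-\mu)$. Applying (4) before and after this comparison gives
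$$\int\Gamma\,d\nu_i\le\frac{3k^2}{1-\mu}\Big(\int\Gamma\,d\beta+2\|G\|\,(1-\mu(1-\kappa))^k\Big).$$
By the choice of $k$, the second term in the parentheses is at most $1\le\int\Gamma\,d\beta$. The result follows from Theorem 2. ∎

### B.6 Proof of Theorem 4

*Part (a).* The state is a function of past rewards, so every policy is an ordinary bandit policy. Since $G\ge1/(1-\mu)$ and $T_K\ge K$, the lower bound follows from Lemma 1 and (F2).

For the upper bound, consider the two-state model of [1] with $q(0,0)=1$, all other abandonment probabilities zero, and initial state $0$. In that model $S_t=R_{t-1}$ at every step, with $R_0=0$. A pull of arm $i$ costs $\Delta_i/(1-\mu)$ after a like and $\Delta_i/(1-\mu)^2$ after a dislike. Theorem 2 of [1] states that KL-ULCB has regret at most $(C_*+o(1))\log K$ there.

Let $D_r(T)=\mathbb E\sum_{t\le T}\Delta_{A_t}\mathbb 1\{R_{t-1}=r\}$ under this policy. Since $T$ episodes contain at least $T$ steps,
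$$\frac{D_0(T)+D_1(T)}{1-\mu}+\frac{\mu\,D_0(T)}{(1-\mu)^2}\le(C_*+o(1))\log T.$$
By (F2), the first term alone is at least $(C_*-o(1))\log T$. So $D_0(T)=o(\log T)$.

The policy produces the same law of arms and rewards for a user with patience $L$. By (1), its regret for that user is at most
$$\frac{D_1(C_0K)}{1-\mu}+\frac{D_0(C_0K)}{(1-\mu)^L}+O(1)\le(C_*+o(1))\log K.$$

*Part (b).* For $0\le j<L$, we have $\beta(J\bmod L=j)=\mu(1-\mu)^j/(1-(1-\mu)^L)$. Substitute this into (6).

*Parts (c) and (d).* If $\alpha\ge1$, then $\xi_\alpha=1$, because $Y_i(0)>0$. In that case $\omega$ and $\xi$ have the same number of leading zeros. Therefore
$$\nu_i(J=j)=p_i\,\nu_0(0^j1)+b_j,\qquad b_j:=\mathbb P(\xi\text{ begins with }0^j1,\ \alpha\ge1).$$

For the word $0^j1$ with $j$ large, the upper limit of the integral in (2) is $\mu$, and the integrand is $j\mu+O(1)$. Thus
$$\nu_0(0^j1)=(1-\mu)^j\Big(\frac{2\mu^2}{1-\mu}\,j+O(1)\Big).$$
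In (6), the terms of this sequence with $j\ge L$ contribute at most $(1-\mu)^{-L}\nu_0(J\ge L)=O(L)$. Summing the terms with $j<L$, the trigger law contributes in total
$$\frac{p_i\,\mu^2}{1-\mu}L^2+O(L).\tag{12}$$

To estimate $b_j$, put $\mu'=\mu$ for KL-UCB and $\mu'=\tilde\mu_i$ for UCB. In both cases there is $\lambda>0$ with
$$-\lambda Y_i(y)=\mathrm{kl}(y,\mu_i)-\mathrm{kl}(y,\mu').$$
For KL-UCB, $\lambda=1$. For UCB, both $-Y_i$ and the right side are increasing affine functions that vanish at $m_i$.

So $e^{-\lambda\Lambda_a}$ is the likelihood ratio of $\mathrm{Bernoulli}(\mu')$ to $\mathrm{Bernoulli}(\mu_i)$, and it is a martingale. Overshoots are bounded, so by optional stopping the walk started at $x\ge0$ passes zero, weakly or strictly, with probability $\asymp e^{-\lambda x}$. The event $\{\alpha\ge1\}$ lies between $\{\inf_{a\ge1}\Lambda_a<0\}$ and $\{\inf_{a\ge1}\Lambda_a\le0\}$. It follows that
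$$b_j\asymp(1-\mu_i)^je^{-\lambda jY_i(0)}=(1-\mu')^j.$$
The contribution of these terms to (6) is therefore of order
$$\sum_{j<L}\Big(\frac{1-\mu'}{1-\mu}\Big)^j.\tag{13}$$
This is $O(L)$ if $\mu'\ge\mu$. If $\mu'<\mu$, it is of order $((1-\mu')/(1-\mu))^L$ and dominates (12).

It remains to compare $\tilde\mu_i$ with $\mu$. Since $\mathrm{kl}(m_i,\cdot)$ increases on $(m_i,1)$, we have $\tilde\mu_i<\mu$ exactly when $\mathrm{kl}(m_i,\mu_i)<\mathrm{kl}(m_i,\mu)$. Now
$$\mathrm{kl}\big(m_i,m_i\pm\tfrac{\Delta_i}2\big)=\int_0^{\Delta_i/2}\frac{v\,dv}{(m_i\pm v)(1-m_i\mp v)}.$$
The denominator with the upper signs exceeds the one with the lower signs by $2v(1-2m_i)$. So $\tilde\mu_i<\mu$ exactly when $m_i>1/2$, that is, when $\mu+\mu_i>1$. Combining (12) and (13) proves (c) and (d). ∎
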